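# Hidden Linearity Bias when Covariate Means Are Nearly Balanced: Sharp Rates under Monotone Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caetano and Callaway assess hidden linearity bias in a two-way fixed effects regression by checking whether its implicit weights balance the means of $d$ covariate levels. We determine, up to constants, what this check guarantees and whether any other check guarantees more. We assume two periods, selection that is monotone in each level, a Lipschitz untreated trend, levels that are Gaussian given the covariate changes, and regularity conditions on the changes and weights. An imbalance of Euclidean length $\delta\le1$ then permits bias of exact order $y\min\{1,\log(e/y)/\sqrt{\log(e/\delta)}\}$, where $y=\min\{1,\sqrt d\,\delta\}$. The bias therefore vanishes with $\delta$ uniformly in $d$, but only at rate $1/\sqrt{\log(1/\delta)}$. With $n\gtrsim d^{5/4}$ observations, a confidence bound computed from mean imbalance has the optimal worst-case rate among all bounds that do not use outcomes. If also $n\le2^d$, it is rate optimal among all bounds.

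**JEL Codes:** C14, C21, C23

**Keywords:** Difference-in-Differences, Hidden Linearity Bias, Covariate Balance, Monotone Selection, Minimax Lower Bounds, Noise Sensitivity

## 1 Introduction

In this paper, we ask how much a table of covariate means can reveal about the bias of the two-way fixed effects (TWFE) regression
$$Y_{it}=\theta_t+\eta_i+\alpha D_{it}+X_{it}'\beta+e_{it}.\tag{1}$$
Caetano and Callaway (2024) point out that removing $\eta_i$ also removes the levels of the covariates. If untreated trends depend on those levels, or on time-invariant covariates, then $\alpha$ contains what they call *hidden linearity bias*. This bias is hard to estimate, so they propose a diagnostic built on the implicit regression weights of Aronow and Samii (2016) and Chattopadhyay and Zubizarreta (2023). The researcher applies the weights to the omitted levels and compares means across groups. Good balance is read as evidence that the bias is small.

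That reading comes without a formal guarantee, and in general none is possible, because equal means do not imply equal distributions. A natural response is to check higher moments, compare whole distributions, or bring in the outcomes. We show that, in a nonparametric model with monotone selection, these additions improve the worst-case guarantee by at most a constant factor.

In our model, raising any one level while holding the covariate changes fixed moves the probability of treatment in a fixed but unknown direction. The untreated trend is any Lipschitz function. The $d$ levels are Gaussian given the changes, and the changes and regression weights satisfy regularity conditions. The feature that causes hidden linearity bias is what makes the diagnostic informative here. Since the regression adjusts only for changes, monotone selection on levels survives the adjustment and must show up in the means.

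We have three main results. First, we find the exact order of the largest bias compatible with an imbalance of length $\delta$, for all $d$ and all $\delta\le1$. Zero imbalance rules out hidden linearity bias, however nonlinear the trend. But the bias can be $\sqrt d$ times larger than a linear calculation suggests, and the best guarantee that is uniform in $d$ has order $1/\sqrt{\log(e/\delta)}$.

Second, we find the optimal rate for a confidence bound on the bias when $n\gtrsim d^{5/4}$. A bound computed from mean imbalance attains it. The lower bound covers every diagnostic that does not use outcomes and, if $n\le2^d$, every diagnostic that does. Until $n$ exceeds $d^{3/2}$, these diagnostics cannot exclude bias of order $1/\sqrt{\log n}$, even in a model where treatment is randomly assigned.

Third, consider well-balanced designs in which changes do not predict treatment. For $d\le n\le2^d$, no estimator of the average treatment effect on the treated (ATT) has worst-case error of smaller order than the bias of TWFE.

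Several strands of earlier work are close to ours. Kallus (2020) and Armstrong and Kolesár (2021) compute the worst-case bias of weighting estimators over Lipschitz classes. They leave selection unrestricted, and their bounds suffer from the curse of dimensionality. Our upper bound draws on the noise sensitivity theorem of Benjamini, Kalai, and Schramm (1999) and its Gaussian version in Keller, Mossel, and Sen (2014). These say that a monotone function that is nearly uncorrelated with linear functions is nearly uncorrelated with low-degree polynomials. That is the source of our dimension-free bound. We add the exact joint dependence on $\delta$ and $d$, in the presence of conditioning variables that satisfy no monotonicity.

Coordinate means have also been used to test whether a monotone distribution on the Boolean cube is uniform (Rubinfeld and Servedio, 2009). When the directions are unknown, Lee, Nadimpalli, Qiao, and Rubinfeld (2026) do so with $\tilde O(d^{3/2})$ samples, so the exponent $3/2$ already appears in their work. These results concern total variation distance from a known distribution. A lower bound on bias needs more, namely a discrepancy that moves a Lipschitz trend and stays undetectable when outcomes are observed. We construct one, and our upper and lower bounds match including logarithmic factors.

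Section 2 gives the assumptions. Section 3 studies the population diagnostic, and Section 4 gives the finite-sample results. Section 5 extends the upper bound to staggered adoption, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup

There are two periods. Nobody is treated in the first, and $D$ indicates treatment in the second. Let $X_t\in\mathbb R^k$ be the time-varying covariates and $Z$ the time-invariant ones. Write $\mathrm L$ for linear projection with an intercept and $|\cdot|$ for Euclidean length. Define the *changes*, the *levels*, and the *residual levels* by
$$V:=X_2-X_1,\qquad S:=(X_1,Z)\in\mathbb R^d,\qquad R:=S-\mathrm L(S|V).$$
The pair $(V,R)$ carries the same information as $(X_1,X_2,Z)$. Let
$$p(V,R):=\mathrm P(D=1|V,R),\qquad m(V,R):=\mathbb E[\Delta Y(0)|V,R,D=0],$$
and let $\bar p(V):=\mathbb E[p|V]$, $\ell(V):=\mathrm L(D|V)$, and $\sigma^2:=\mathbb E[(D-\ell)^2]$.

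**Assumption 1 (Sampling, Overlap, and Parallel Trends).** The $n$ units are i.i.d. with finite second moments, $\mathrm P(D=1)>0$, and $p$ is bounded away from one. Moreover, $\mathbb E[\Delta Y(0)|V,R,D=1]=m(V,R)$.

### 2.1 The Bias and the Diagnostic

Theorem 1 of Caetano and Callaway (2024) writes $\alpha$ as the sum of three parts. The first averages conditional ATTs with weights $w:=(1-\ell)/\mathbb E[1-\ell|D=1]$. The second, their Term (C), is the $w$-weighted average of the error from approximating $\mathbb E[\Delta Y|V,D=0]$ by its linear projection among untreated units. The third, their Terms (A) and (B), is the hidden linearity bias
$$H:=\mathbb E\big[w(V)\big(m-\mathbb E[m|V,D=0]\big)\,\big|\,D=1\big].$$
Their diagnostic is the vector of differences in implicitly weighted means of the levels,
$$b:=\mathbb E[(D-\ell)S]/\sigma^2.$$

Put $\lambda:=(1-\ell)/(1-\bar p)$. Then
$$H=\frac{\mathbb E[\lambda(V)\,\mathrm{Cov}(p,m|V)]}{\sigma^2},\qquad b=\frac{\mathbb E[pR]}{\sigma^2}.\tag{2}$$
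The first identity uses $\sigma^2=\mathbb E[D(1-\ell)]$ and
$$\mathrm{Cov}(p,m|V)=\bar p(1-\bar p)\big(\mathbb E[m|V,D=1]-\mathbb E[m|V,D=0]\big).$$
The second holds because $D-\ell$ and $R$ are both orthogonal to affine functions of $V$.

### 2.2 Restrictions on Selection, Covariates, and Trends

**Assumption 2 (Monotone Selection on Levels).** For each $j$, $p(v,r)$ is either nondecreasing in $r_j$ everywhere or nonincreasing in $r_j$ everywhere.

For a time-varying covariate, increasing $r_j$ at fixed $v$ means raising that covariate by the same amount in both periods. The assumption holds in logit and probit models with a linear index. It also allows thresholds and interactions of any order, and it requires no monotonicity in the changes.

**Assumption 3 (Covariates and Weights).** For a constant $\kappa\ge4$:

- (a) $R$ is independent of $V$, and $R\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
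- (b) $V$ is distributed as a $\kappa$-Lipschitz function of a standard Gaussian vector, and $\mathrm{Var}(V)\succeq\kappa^{-1}I$.
- (c) $\sigma^2\ge\kappa^{-1}$ and $|\lambda|\le\kappa$.

Part (a) allows correlations of either sign among the levels. Part (b) includes Gaussian changes and changes that are uniform on a cube. In part (c), $\lambda=1$ if $\bar p$ is linear, and $|\lambda|\le\kappa$ if $0\le\ell\le1$ and $p\le1-\kappa^{-1}$. Remark 1 covers unbounded $\lambda$.

**Assumption 4 (Lipschitz Trend).** The function $m$ is 1-Lipschitz in $(v,r)$.

The constant one only fixes the units of the outcome.

Let $\mathcal P_d$ be the set of models with $d$ levels that satisfy Assumptions 1 to 4. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

Our lower bounds use a subclass $\mathcal P_d^0$ that is favorable to TWFE. In it, $k=d$, the vectors $X_1$ and $V$ are independent and standard Gaussian, $\bar p=1/2$, $1/4\le p\le3/4$, and $|\Delta Y|\le1$. Here $w=1$, and Term (C) vanishes because $V$ has the same distribution in both groups. Hence
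$$\alpha-\mathrm{ATT}=H\quad\text{on }\mathcal P_d^0.\tag{3}$$

## 3 What Mean Balance Guarantees

For $0<\delta\le1$, define
$$\omega(\delta,d):=y\,\min\left\{1,\frac{\log(e/y)}{\sqrt{\log(e/\delta)}}\right\},\qquad y:=\min\{1,\sqrt d\,\delta\}.$$
Set $\omega(0,d):=0$, and $\omega(\delta,d):=1$ for $\delta>1$. Since $y\log(e/y)$ increases to one on $(0,1]$, the function $\omega$ is continuous and nondecreasing in $\delta$. It also satisfies $\omega(2\delta,d)\le3\omega(\delta,d)$.

**Theorem 1.** *Under Assumptions 1 to 4,*
$$|H|\le C\,\omega(|b|,d).$$
*Conversely, for every $d\ge1$ and $\delta\in(0,1]$, there is a model in $\mathcal P_d^0$ in which the treatment has no effect, $|b|\le\delta$, and*
$$\alpha=H\ge c\,\omega(\delta,d).$$

The first part justifies the diagnostic under our assumptions. In particular, $b=0$ implies $H=0$ without any check of higher moments.

The second part shows how far the justification can go. If $m$ is linear and $\lambda=1$, then (2) gives $|H|\le|b|$. For nonlinear trends, the worst case has order $\sqrt d\,\delta$ when $\delta\le1/d$. When $\delta\ge1/\sqrt d$, it has order
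$$\sup_{d}\omega(\delta,d)=\frac1{\sqrt{\log(e/\delta)}}.$$
Halving this dimension-free guarantee requires raising the imbalance to roughly the fourth power.

A simple example illustrates the logarithmic rate. Take the covariates of $\mathcal P_d^0$ and let $u$ be the median of $\max_jR_j$. Suppose that adoption is more likely when any one level is high, and that the trend depends on the highest level:
$$p=\tfrac14+\tfrac12\mathbf 1\{\max\nolimits_jR_j>u\},\qquad m=\max\nolimits_jR_j.$$
By (2), $b_j=2\phi(u)\Phi(u)^{d-1}$ and $H=\mathbb E|\max_jR_j-u|$. By standard Gaussian extreme value estimates, $|b|$ has order $\sqrt{(\log d)/d}$ while $H$ has order $1/\sqrt{\log d}$.

For general $(\delta,d)$, we use a construction in which the changes determine *which* level matters. We divide the space of changes into many cells. Within a cell, a single level drives both selection and the trend. The imbalance is then spread over $d$ coordinates, while the contributions to the bias all have the same sign.

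A bound of order $\sqrt d\,|b|$ is also available without Gaussianity. Recall that a random vector is *associated* if any two nondecreasing functions of it have nonnegative covariance. This holds for every scalar variable and for independent variables, including dummies.

**Proposition 1.** *Suppose that Assumptions 1 and 3(c) hold, $p$ is nondecreasing in each level, $\mathbb E[S|V]$ is affine, and $S$ is associated given $V$. If $m$ is $\beta_j$-Lipschitz in $r_j$ for each $j$, then every $b_j$ is nonnegative and $|H|\le\kappa\sum_j\beta_jb_j$.*

**Remark 1 (Another order of decomposition).** The split between $H$ and Term (C) is not unique. Applying the implicit weights to $m-\mathbb E[m|V]$ gives
$$H^\circ:=\mathbb E\big[(D-\ell)(m-\mathbb E[m|V])\big]/\sigma^2,$$
which is (2) with $\lambda$ replaced by one. All our results hold for $H^\circ$, with the same proofs and no bound on $\lambda$. This is the version to use when Gaussian changes predict treatment linearly, since $\ell$ is then unbounded.

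**Remark 2 (Role of the assumptions).** Without monotonicity there is no guarantee. With the covariates of $\mathcal P_1^0$, the choices $p=\frac12+\frac18(\cos R-e^{-1/2})$ and $m=\cos R$ give $b=0$ and $H>0$. The dimension-free bound also needs a restriction on tails. If the levels in the threshold example are independent centered exponentials, then $|b|$ has order $(\log d)/\sqrt d$ while $H$ tends to a positive constant.

**Remark 3 (Weights that force balance).** Theorem 1 does not transfer to weights that balance the levels by construction. Take the covariates of $\mathcal P_1^0$ and any nonconstant monotone $p(R)\in[1/4,3/4]$. Regression adjustment for $(V,R)$ reports zero imbalance. But its weights are affine in $R$ and the odds $p/(1-p)$ are not, so it is biased for some Lipschitz trend.

## 4 Limits of Other Diagnostics and Estimators

Theorem 1 describes what can be learned from $b$. We now compare $b$ with everything else that could be computed from the sample.

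### 4.1 Confidence Bounds for Hidden Linearity Bias

Call a statistic $U$ *honest* if $\mathrm P(|H|\le U)\ge0.95$ for every model in $\mathcal P_d$. Call it *outcome-free* if it depends only on treatments, covariates, and independent randomization. Any balance diagnostic that is turned into a valid bound on $H$ is an honest outcome-free statistic, whether it uses moments, kernels, or a classifier. Define
$$\rho_{n,d}:=\omega\big(d^{1/4}/\sqrt n,\ d\big).$$

Our bound uses a cross-fitted version of the mean imbalance, with separate folds for the two regressions as in Newey and Robins (2018). Form four folds of size $\lfloor n/4\rfloor$, and let $W:=(1,V')'$. Regress $S$ on $W$ in the first fold to obtain $\hat\Pi$, and regress $D$ on $W$ in the second to obtain $\hat\gamma$. Let $\bar\psi_3$ and $\bar\psi_4$ be the averages of
$$\psi:=(D-\hat\gamma'W)(S-\hat\Pi W)$$
in the last two folds. For a sufficiently large constant $C_1$ depending only on $\kappa$, set
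$$\hat B:=\sqrt{(\bar\psi_3'\bar\psi_4)_+},\qquad\epsilon_n:=\frac{d^{1/4}}{\sqrt n}+\frac dn,\qquad\hat U:=C_1\,\omega(\hat B+\epsilon_n,d).$$

**Theorem 2.** *Let $d\ge2$.*

*(a) If $n\ge Cd^{5/4}$, then $\hat U$ is honest. For every model in $\mathcal P_d$, with probability at least $0.95$,*
$$\hat U\le C\{\omega(|b|,d)+\rho_{n,d}\}.$$

*(b) Let $n\ge d$ and let $U$ be honest. Suppose that $U$ is outcome-free or that $n\le2^d$. Then, for every $\delta\in[0,1]$, there is a model in $\mathcal P_d^0$ with $|b|\le\delta$ under which, with probability at least $0.8$,*
$$U\ge c\{\omega(\delta,d)+\rho_{n,d}\}.$$
*For $\delta=0$, treatment in this model is independent of all covariates.*

Thus, in the range of part (a), $\hat U$ has the optimal worst-case order for every $\delta$ at once. The term $\rho_{n,d}$ is the bias that cannot be ruled out even when there is no selection. It has order $1/\sqrt{\log n}$ for $d\le n\le d^{3/2}$ and order $d^{3/4}/\sqrt n$ for $n\ge d^2$.

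The comparison concerns worst cases and rates. In a particular model, another diagnostic may be more informative. We have not optimized the constants, and $\hat U$ is not calibrated for use in small samples.

### 4.2 Alternative Estimators

A researcher who finds small imbalance might still switch to a more flexible estimator. The next result limits the worst-case gain.

**Theorem 3.** *Let $2\le d\le n\le2^d$ and $0<\delta\le n^{-1/4}$. For every estimator $\widehat{\mathrm{ATT}}$, there is a model in $\mathcal P_d^0$ with $|b|\le\delta$ under which*
$$\mathrm P\big(|\widehat{\mathrm{ATT}}-\mathrm{ATT}|\ge c\,\omega(\delta,d)\big)\ge0.4.$$

By (3) and Theorem 1, $|\alpha-\mathrm{ATT}|\le C\omega(\delta,d)$ in all of these models. Theorem 3 applies to the augmented inverse propensity score weighting estimators of Caetano and Callaway (2024), including versions that use machine learning. In these designs, any improvement in order over TWFE has to come from further structure, such as a correct working model.

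## 5 Multiple Periods

The upper bound in Theorem 1 extends to staggered adoption over $T$ periods with $D_1=0$. Let $V:=(X_2-X_1,\dots,X_T-X_1)$, and define $S$ and $R$ as before. Let $\nu_t$ be the residual from the pooled projection of the double-demeaned treatment on the double-demeaned covariates. With $\sigma_T^2:=\sum_t\mathbb E[\nu_t^2]$, we have $\alpha=\sigma_T^{-2}\sum_t\mathbb E[\nu_tY_t]$.

Suppose that parallel trends holds in all periods given $(V,R)$. Let $m_t:=\mathbb E[Y_t(0)-\bar Y(0)|V,R]$, where the bar denotes a time average. Untreated outcomes contribute $\sigma_T^{-2}\sum_t\mathbb E[\nu_tm_t]$ to $\alpha$. The analog of $H^\circ$ is the part of this contribution that the history of changes does not explain:
$$H_T^\circ:=\sigma_T^{-2}\sum_t\mathbb E\big[\nu_t(m_t-\mathbb E[m_t|V])\big].$$

**Proposition 2.** *Suppose that Assumptions 3(a) and 3(b) hold, each $\mathrm P(D_t=1|V,R)$ satisfies Assumption 2, and each $m_t$ is 1-Lipschitz. Then*
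$$|H_T^\circ|\le C\sigma_T^{-2}\sum_{t=2}^T\omega\big(|\mathbb E[(\nu_t-\nu_1)R]|,\ d\big).$$

The relevant balance table now has one column for each period. We do not claim that the dependence on $T$ is sharp.

## 6 Conclusion

We have found the exact order of the hidden linearity bias that is compatible with a given mean imbalance, under monotone selection, Lipschitz trends, and the covariate conditions in Assumption 3. In this model, the diagnostic of Caetano and Callaway is valid, and with $n\gtrsim d^{5/4}$ no outcome-free diagnostic has a better worst-case rate. Its guarantee is nevertheless much weaker than a linear calculation suggests. When $n\le2^d$, using the outcomes does not improve that rate either.

## Appendix A: Proofs of the Upper Bounds

We use the following standard facts about independent standard Gaussian vectors $G$ and $G'$. For Lipschitz functions $g$ and $\varphi$ of $G$,
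$$|\mathrm{Cov}(g,\varphi)|\le\mathrm{Lip}(\varphi)\,\mathbb E|\nabla g|,\qquad\mathbb E|g-\mathbb Eg|\le2\,\mathbb E|\nabla g|,\qquad\mathrm{Var}(g)\le\mathbb E|\nabla g|^2.\tag{A.1}$$
These follow from the Gaussian covariance identity, the inequality of Pisier (1986), and the Poincaré inequality.

Let $O_tg(x):=\mathbb E[g(e^{-t}x+\sqrt{1-e^{-2t}}G')]$ be the Ornstein–Uhlenbeck semigroup. It is self-adjoint, contracts $L^1$, and satisfies $\nabla O_tg=e^{-t}O_t\nabla g$. If $g_{[i]}$ is the Hermite component of $g$ of degree $i$, then
$$O_tg=\sum_ie^{-ti}g_{[i]},\qquad\mathbb E|\nabla g|^2=\sum_ii\|g_{[i]}\|_2^2.$$
Hypercontractivity (Nelson, 1973) and Hölder's inequality give
$$\|O_1g\|_2^2\le\|g\|_{4/3}^2\le\|g\|_1\|g\|_2.\tag{A.2}$$

**Lemma 1.** *Let $(V,R)$ satisfy Assumptions 3(a) and 3(b), with $V$ of any dimension. Let $p$ take values in $[0,1]$ and satisfy Assumption 2. Let $m$ be 1-Lipschitz, and let $\lambda(V)$ be any function with $|\lambda|\le\kappa$. Then*
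$$\big|\mathbb E[\lambda\,\mathrm{Cov}(p,m|V)]\big|\le C\,\omega(|\mathbb E[pR]|,d).$$

*Proof.* Convolving $p$ in $r$ with a Gaussian kernel preserves its range and monotonicity. Both sides of the inequality converge as the bandwidth tends to zero. We may therefore assume that $p$ is smooth in $r$, with bounded derivatives $\partial_jp:=\partial p/\partial r_j$.

Write $V=F(\xi)$ and $R=\Sigma^{1/2}\zeta$, where $F$ is $\kappa$-Lipschitz and $G=(\xi,\zeta)$ is standard Gaussian. Then $m$ is $\kappa$-Lipschitz in $G$. For any $g$, the quantities $|\nabla_\zeta g|^2$ and $\sum_j(\partial_jg)^2$ agree up to a factor $\kappa$. Put
$$f:=\lambda(p-\bar p)/\kappa,\qquad\delta:=|\mathbb E[pR]|,\qquad y:=\min\{1,\sqrt d\,\delta\}.$$
We have $|f|\le1$ and $\mathbb E[f|\xi]=0$, and we must bound $|\mathbb E[fm]|$.

*Step 1: a bound of order $y$.* Gaussian integration by parts gives $\mathbb E[\nabla_rp]=\Sigma^{-1}\mathbb E[pR]$. Since $\partial_jp$ has constant sign, $\theta_j:=\|\partial_jf\|_1\le|\mathbb E[\partial_jp]|$. Hence $|\theta|\le\kappa\delta$ and
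$$\mathbb E|\nabla_\zeta f|\le C\sum_j\theta_j\le C\sqrt d\,\delta.$$
Apply the first two inequalities in (A.1) conditionally on $\xi$. Together with the bounds $\|f\|_1\le1$ and $|\mathbb E[fm]|\le\mathrm{Var}(m)^{1/2}\le\kappa$, this gives
$$|\mathbb E[fm]|\le Cy,\qquad\|f\|_1\le Cy.\tag{A.3}$$
This proves the lemma if $\delta=0$ or $\delta\ge1$. Otherwise, put $L:=\log(e/\delta)$ and $\Lambda:=\log(e/y)$. By (A.3), it remains to show that $|\mathbb E[fm]|\le Cy\Lambda/\sqrt L$ when $\Lambda\le\sqrt L$. Set $t:=8\Lambda/L$.

*Step 2: the smooth part of $m$.* This step adapts the noise sensitivity argument, using the semigroup method of Cordero-Erausquin and Ledoux (2012). Let $g_j:=\partial_jO_1f$. Then $\|g_j\|_1\le\theta_j$ and
$$\sum_j\|g_j\|_2^2\le\kappa\sum_iie^{-2i}\|f_{[i]}\|_2^2\le\kappa.$$
Since $\mathbb E[O_2f|\xi]=0$, we obtain
$$\|O_2f\|_2^2\le\kappa\sum_j\|O_1g_j\|_2^2\le\kappa\sum_j\theta_j\|g_j\|_2\le C\delta,$$
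where the first inequality is the Poincaré inequality given $\xi$, the second is (A.2), and the third is Cauchy–Schwarz. It follows that
$$\sum_{i\le L/8}\|f_{[i]}\|_2^2\le e^{L/2}\|O_2f\|_2^2\le C\delta^{1/2}.$$
Now use $f_{[0]}=0$ and $\sum_ii\|m_{[i]}\|_2^2\le\kappa^2$, and split the sum at $L/8$:
$$|\mathbb E[f\,O_tm]|\le\kappa\Big(\sum_{i\ge1}\frac{e^{-2ti}}{i}\|f_{[i]}\|_2^2\Big)^{1/2}\le C\Big(\delta^{1/4}+\frac{e^{-\Lambda}}{\sqrt L}\Big)\le\frac{Cy}{\sqrt L}.$$
The last inequality holds because $\delta^{1/4}=e^{(1-L)/4}\le Ce^{-\sqrt L}/\sqrt L$ and $e^{-\sqrt L}\le e^{-\Lambda}\le y$.

*Step 3: the rest of $m$.* We use Pisier's rotation argument. Let $G_\vartheta:=G\cos\vartheta+G'\sin\vartheta$ and $\vartheta_0:=\arccos e^{-t}\le\sqrt{2t}$. Then
$$\tilde m:=m-O_tm=\mathbb E[m(G_0)-m(G_{\vartheta_0})|G].$$
For smooth $m$, the difference inside the expectation is $-\int_0^{\vartheta_0}\nabla m(G_\vartheta)'\dot G_\vartheta\,d\vartheta$, where $\dot G_\vartheta$ is standard Gaussian and independent of $G_\vartheta$. Jensen's inequality gives $\mathbb E[e^{u\tilde m}]\le e^{u^2\kappa^2t}$ for all real $u$. This extends to Lipschitz $m$ by approximation. Thus
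$$\mathrm P(|\tilde m|>z)\le2e^{-z^2/(4\kappa^2t)}.$$
Taking $z=2\kappa\sqrt{t\Lambda}$ and using (A.3),
$$|\mathbb E[f\tilde m]|\le z\|f\|_1+\mathbb E[(|\tilde m|-z)_+]\le Cy\sqrt{t\Lambda}+C\sqrt t\,e^{-\Lambda}\le\frac{Cy\Lambda}{\sqrt L}.$$
Adding the bound from Step 2 completes the proof. ∎

**Proof of the upper bound in Theorem 1.** Combine (2) with Lemma 1, using $\kappa^{-1}\le\sigma^2\le1$. ∎

**Proof of Proposition 1.** We use the comparison argument of Newman (1980). Both functions $\sum_j\beta_jr_j\pm m(v,r)$ are nondecreasing in $r$. Association therefore gives
$$|\mathrm{Cov}(p,m|V)|\le\sum_j\beta_j\mathrm{Cov}(p,R_j|V),$$
and each covariance on the right is nonnegative. Since $\mathbb E[R|V]=0$, the $j$th covariance has mean $\sigma^2b_j$. The result follows from (2). ∎

**Proof of Proposition 2.** The residual $\nu_t$ equals $D_t-\bar D$ plus an affine function of $V$. Since $\sum_tm_t=0$, it follows that
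$$\sigma_T^2H_T^\circ=\sum_{t\ge2}\mathbb E[\mathrm{Cov}(D_t,m_t|V)].$$
Also, $\mathbb E[(\nu_t-\nu_1)R]=\mathbb E[D_tR]$. Apply Lemma 1 to each term with $\lambda=1$. ∎

**Proof of Theorem 2(a).** We first show that, with probability at least $0.95$,
$$\big|\hat B-\sigma^2|b|\big|\le C\epsilon_n.\tag{A.4}$$
Finitely many events are used below, and we choose the constants so that their failure probabilities sum to at most $0.05$.

The statistic is invariant to invertible affine transformations of $V$, so take $\mathbb E[WW']=I$. By Assumption 3(b), $W$ is sub-Gaussian with norm at most $C$. A matrix with $n'$ independent isotropic sub-Gaussian rows in $\mathbb R^{k'}$ has all singular values within $C\sqrt{k'}+u$ of $\sqrt{n'}$, except with probability $2e^{-cu^2}$ (Vershynin, 2012, Theorem 5.39). Since $n\ge Cd$, we may assume that $\sum_iW_iW_i'\succeq cnI$ in each of the first two folds.

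Let $\gamma$ and $\Pi$ be the population coefficients, and put $g:=\hat\gamma-\gamma$ and $\Gamma:=\hat\Pi-\Pi$. We have $|\gamma|\le1$. The vector $(D-\ell)W$ has mean zero and expected squared length at most $Cd$. Markov's inequality gives $|g|^2\le Cd/n$.

Condition on the second fold and on the values of $W$ in the first. Then $\Gamma$ is distributed as $\Sigma^{1/2}\Xi(\sum_iW_iW_i')^{-1/2}$, where $\Xi$ has independent standard Gaussian entries. We may therefore also assume that
$$\|\Gamma\|_{\rm op}\le C,\qquad|\Gamma g|\le C\sqrt{d/n}\,|g|\le Cd/n.$$

Now condition on the first two folds. The vector $\psi=(D-\ell-g'W)(R-\Gamma W)$ has mean $\psi_0:=\sigma^2b+\Gamma g$. By Cauchy–Schwarz and the sub-Gaussian fourth moment bounds, its covariance matrix $\Omega$ has operator norm at most $C$. Hence $\bar\psi_3'\bar\psi_4$ has mean $|\psi_0|^2$ and variance
$$\frac{2\psi_0'\Omega\psi_0}{\lfloor n/4\rfloor}+\frac{\mathrm{tr}(\Omega^2)}{\lfloor n/4\rfloor^2}\le C\Big(\frac{|\psi_0|^2}n+\frac d{n^2}\Big).$$
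Write $\delta_n:=d^{1/4}/\sqrt n$. Chebyshev's inequality gives $|\hat B^2-|\psi_0|^2|\le C(|\psi_0|\delta_n+\delta_n^2)$. Treating the cases $|\psi_0|\ge\delta_n$ and $|\psi_0|<\delta_n$ separately, we get $|\hat B-|\psi_0||\le C\delta_n$. This proves (A.4).

On the event (A.4), the upper bound in Theorem 1 and the monotonicity and doubling properties of $\omega$ give
$$|H|\le\hat U\le C\{\omega(|b|,d)+\omega(\epsilon_n,d)\}.$$
It remains to check that $\omega(\epsilon_n,d)\le C\rho_{n,d}$. If $n\ge d^{3/2}$, this holds because $\epsilon_n\le2\delta_n$. If $d^{5/4}\le n<d^{3/2}$, then $\epsilon_n\le2n^{-1/5}$, so
$$\omega(\epsilon_n,d)\le\frac C{\sqrt{\log(en)}}\le\frac C{\sqrt{\log(e/\delta_n)}}=C\rho_{n,d}.\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

Our construction borrows two devices. Letting one block of variables choose which other variable matters is familiar from property testing (Chen, Waingarten, and Xie, 2017). Hiding a bias in correlated perturbations of the propensity score and the outcome regression follows Robins et al. (2009). To keep the trend Lipschitz at the right scale, we need many cells with small neighborhoods.

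Let $\gamma_d$ denote standard Gaussian measure on $\mathbb R^d$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For $d\ge2$ and $2\le N\le2^d$, the space $\mathbb R^d$ is covered by $M\ge100N^4$ closed cells $K_1,\dots,K_M$, disjoint up to null sets, such that $\gamma_d(K_i)=1/M$ and*
$$\gamma_d\{v:\mathrm{dist}(v,K_i)\le h\}\le\frac1M\exp\big(C_0h\sqrt{\log N}\big)\quad\text{for all }h>0.$$

*Proof.* Let $d_0:=\lfloor d/2\rfloor$, and fix a prime $\varpi$ with $\sqrt\varpi/2\ge100\cdot16^3$. We use the Gilbert–Varshamov argument. Take a maximal subspace of $\mathbb F_\varpi^{d_0}$ whose nonzero elements have at least $d_0/2$ nonzero entries. By maximality, every vector is at Hamming distance less than $d_0/2$ from this subspace. Hamming balls of that radius have at most $2^{d_0}\varpi^{d_0/2}$ elements. Since $d\le3d_0$, the subspace has at least
$$(\sqrt\varpi/2)^{d_0}\ge100\cdot16^d\ge100N^4$$
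elements. Pass to a subspace whose size $M$ lies in $[100N^4,100\varpi N^4]$.

Map each element $x$ to the unit vector $d_0^{-1/2}(e^{2\pi\sqrt{-1}\,x_j/\varpi})_j$ in $\mathbb C^{d_0}\subseteq\mathbb R^d$. Call the images $u_1,\dots,u_M$. For $i\ne i'$,
$$\langle u_i,u_{i'}\rangle\le1-\eta,\qquad\eta:=\tfrac12\big(1-\cos(2\pi/\varpi)\big).$$
Let $K_i$ be the set of $v$ for which $\langle u_i,v\rangle$ is largest. The subspace acts by rotations that permute the cells transitively, so $\gamma_d(K_i)=1/M$.

If $\mathrm{dist}(v,K_i)\le h$, then $\langle u_i-u_{i'},v\rangle\ge-2h$ for all $i'$. Hence $v+tu_i\in K_i$ for $t:=2h/\eta$. For standard Gaussian $V$,
$$\gamma_d(K_i-tu_i)=\mathbb E\big[\mathbf 1\{V\in K_i\}e^{t\langle u_i,V\rangle-t^2/2}\big]=\frac1M\mathbb E\big[e^{t\max_{i'}\langle u_{i'},V\rangle-t^2/2}\big]\le\frac{e^{t\sqrt{2\log M}}}M.$$
The second equality holds by symmetry. The inequality is Gaussian concentration for the maximum, which is 1-Lipschitz and has mean at most $\sqrt{2\log M}$. Finally, $\log M$ is at most an absolute constant times $\log N$. ∎

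### The construction

Use the covariate distribution of $\mathcal P_d^0$, so that $R=X_1$. Fix $d\ge2$, $d\le N\le2^d$, and $0<\delta\le N^{-1/4}$. Take the cells of Lemma 2, write $d_i(v):=\mathrm{dist}(v,K_i)$, and set
$$y:=\min\{1,\sqrt d\,\delta\},\quad q:=\max\{y,1/N\},\quad a:=\frac y{30q},\quad h:=\min\left\{1,\frac{\log(1+1/(100q))}{C_0\sqrt{\log N}}\right\}.$$
These choices ensure that
$$\gamma_d\{d_i\le h\}\le\frac{1+1/(100q)}M,\qquad yh\ge c\,\omega(\delta,d).\tag{B.1}$$
For the second inequality, note that $\log(1+1/(100q))\ge c\min\{\log(e/y),\log(eN)\}$ and $\log N\le4\log(e/\delta)$.

Fix a vector of directions $s\in\{-1,1\}^d$. Independently give each cell three independent random *labels*:

- $A_i\sim\mathrm{Bernoulli}(q)$. We call the cell *active* if $A_i=1$.
- $J_i$, uniform on $\{1,\dots,d\}$.
- $\varepsilon_i$, uniform on $\{-1,1\}$.

Write $[z]_t:=\max\{-t,\min\{z,t\}\}$, and define
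$$g_i(v):=\Big(\min\big\{h,\ \min_{i'\ne i:\,A_{i'}=1}d_{i'}(v)\big\}-d_i(v)\Big)_+,$$
$$m(v,r):=\frac14\sum_iA_i\varepsilon_i[r_{J_i}]_{g_i(v)},\qquad f(v,r):=aA_i\frac{\varepsilon_i+s_{J_i}}2[r_{J_i}]_1\quad\text{for }v\in K_i.$$
Ties between cells are broken by a fixed rule. Let the first-period outcome be zero, let the treatment have no effect, and set
$$\mathrm P(2D-1=u,\ \Delta Y=z\mid V,R)=\tfrac14(1+uf)(1+zm),\qquad u,z\in\{-1,1\}.\tag{B.2}$$

**Lemma 3.** *Every model (B.2) belongs to $\mathcal P_d^0$ and has $H\ge0$. For each $s$, with probability at least $0.93$ over the labels, $|b|\le\delta$ and $H\ge c\,\omega(\delta,d)$.*

*Proof.* The propensity score $(1+f)/2$ is monotone in $r_j$ in the direction $s_j$. It lies in $[1/4,3/4]$ and has mean $1/2$ given $V$. Parallel trends holds because $D$ and $\Delta Y$ are independent given the covariates.

Each summand in the definition of $m$ is 2-Lipschitz. At any point, at most one summand is nonzero, because $A_ig_i(v)>0$ requires $K_i$ to be strictly closer to $v$ than every other active cell. At most two summands therefore differ between any two points. It follows that $m$ is 1-Lipschitz and $|m|\le1/4$.

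By (2), $H=2\mathbb E[fm]$ and $b=2\mathbb E[fR]$. For $v\in K_i$,
$$fm=\frac a4A_i\mathbf 1\{\varepsilon_i=s_{J_i}\}\min\{|r_{J_i}|,1\}\min\{|r_{J_i}|,g_i(v)\}\ge0.\tag{B.3}$$

The total measure of the active cells with $\varepsilon_i=s_{J_i}$ has mean $q/2$ and variance at most $q/(2M)$. It is at least $q/4$, except with probability $8/(qM)\le0.01$.

Call $v$ *crowded* if its cell is active and another active cell lies within distance $h$ of $v$. By (B.1), the average number of other cells within distance $h$ of $V$ is at most $1/(100q)$. The crowded set thus has expected measure at most $q/100$. Its measure is at most $q/5$, except with probability $0.05$.

When both events occur, there is a set of measure at least $q/20$ on which $A_i=1$, $\varepsilon_i=s_{J_i}$, and $g_i=h$. By (B.3) and (B.1),
$$H\ge\frac a2\cdot\frac q{20}\cdot h\,\mathrm P(|R_1|\ge1)\ge c\,\omega(\delta,d).$$

Finally, $|b_j|\le2aM_j/M$, where $M_j\sim\mathrm{Binomial}(M,q/d)$ counts the active cells with $J_i=j$. Since $qM\ge d$, the mean of $|b|^2$ over the labels is at most
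$$4a^2\Big(\frac{q^2}d+\frac qM\Big)\le\frac{8y^2}{900d}\le0.01\,\delta^2.$$
Hence $|b|\le\delta$, except with probability $0.01$. ∎

**Proof of the lower bound in Theorem 1.** If $d=1$, use (B.2) with $f=\delta[r]_1/2$ and $m=[r]_1/4$. Then $|b|\le\delta$ and $H\ge c\delta\ge c\,\omega(\delta,1)$.

If $d\ge2$ and $\delta\le d^{-1/2}$, apply Lemma 3 with $N=d$.

If $\delta>d^{-1/2}$, apply one of these two cases to the first $d':=\lfloor\delta^{-2}\rfloor$ covariates, and let the other covariates be irrelevant. Since $\sqrt{d'}\,\delta\ge1/\sqrt2$, we have $\omega(\delta,d')\ge\omega(\delta,d)/\sqrt2$. ∎

### Averaging over the labels

At a fixed point $(v,r)$, the average of $m$ over the labels is zero. The averages of $f$ and $fm$ are
$$f_s(r):=\frac{aq}{2d}\sum_js_j[r_j]_1,\qquad\mu(v,r):=\frac{aq}{8d}\sum_j\min\{|r_j|,1\}\,\mathbb E_I\min\{|r_j|,h,d_{(I)}(v)\}.$$
Here $0=d_{(1)}(v)\le\dots\le d_{(M)}(v)$ are the ordered distances to the cells, $d_{(i)}:=\infty$ for $i>M$, and $I-1$ is geometric on $\{1,2,\dots\}$ with parameter $q$. The formula for $\mu$ follows from (B.3), since $d_{(I)}(v)$ is distributed as the distance to the nearest other active cell.

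The function $\mu$ does not depend on $s$. It is even in each $r_j$ and symmetric in the coordinates of $r$.

Let $Q_s$ be the model with
$$\mathrm P(2D-1=u,\ \Delta Y=z\mid V,R)=\tfrac14(1+uf_s+uz\mu),\tag{B.4}$$
which is the average of (B.2). Give $\Delta Y(0)$ the same conditional distribution in both groups, so that parallel trends holds. Define $Q_0$ in the same way with $f_s$ replaced by zero. Under $Q_0$, treatment is independent of the covariates.

Let $\bar P_s$ be the distribution of the sample when the labels are drawn once and then $n$ units are drawn from (B.2). Write $\mathrm{TV}$ for total variation distance.

**Lemma 4.** *The models $Q_s$ and $Q_0$ belong to $\mathcal P_d^0$. They satisfy $|b|\le\delta$ and $\mathrm{ATT}\ge c\,\omega(\delta,d)$. If $n\le N$, then $\mathrm{TV}(\bar P_s,Q_s^n)\le0.01$.*

*Proof.* Order statistics of 1-Lipschitz functions are 1-Lipschitz. Hence both $f_s$ and $\mu$ have supremum norm and Lipschitz constant at most $aq\le1/30$. The untreated trend $-\mu/(1-f_s)$ is therefore 1-Lipschitz. The propensity score is monotone in each level, $\bar p=1/2$, and $|b|\le aq/\sqrt d\le\delta$.

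The treated have mean outcome change $\mu/(1+f_s)$, and their covariates have relative density $1+f_s$. Thus $\mathrm{ATT}\ge\mathbb E[\mu]$. But $2\mathbb E[\mu]$ is the average of $H$ over the labels in (B.2), so Lemma 3 gives the bound on the ATT. The same arguments apply to $Q_0$.

The values of $f$ and $m$ at $(v,r)$ depend only on the labels of cells within distance $h$ of $v$. Condition on the sampled covariates, and suppose that no cell is within distance $h$ of two sampled values of $V$. The observations then depend on disjoint sets of labels, so their conditional distribution is the product of the averages (B.4). By (B.1) and $q\ge1/N$, this event fails with probability at most
$$\binom n2\sum_i\gamma_d\{d_i\le h\}^2\le\frac{n^2}2\cdot\frac{(1.01N)^2}{100N^4}\le0.01.\qquad∎$$

**Lemma 5.** *Suppose that $ny^2\le d^{3/2}$, and let $s$ be uniform on $\{-1,1\}^d$.*

*(i) $\mathrm{TV}(\mathbb E_sQ_s^n,Q_0^n)\le0.01$.*

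*(ii) The distributions of the sampled treatments and covariates under $\mathbb E_s\bar P_s$ and $Q_0^n$ are within $0.01$ in total variation. This does not require $n\le N$.*

*Proof.* We use the second moment method and the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Put
$$\tau:=n^2(aq)^4/d^3\le30^{-4}.$$
In each case, it suffices to show that $1+\chi^2\le e^\tau$. Let $s'$ be an independent copy of $s$, and recall that $\mathbb E[e^{t\langle s,s'\rangle}]\le e^{dt^2/2}$.

(i) Summing (B.4) over $u$ and $z$ gives
$$\int\frac{dQ_s\,dQ_{s'}}{dQ_0}=1+\mathbb E\Big[\frac{f_sf_{s'}}{1-\mu^2}\Big]=1+\beta\langle s,s'\rangle,\qquad0\le\beta\le(aq/d)^2.$$
The second equality holds because $\mu$ is even in each $r_j$ and symmetric. Hence
$$1+\chi^2\le\mathbb E[e^{n\beta\langle s,s'\rangle}]\le e^{n^2\beta^2d/2}\le e^\tau.$$

(ii) Let $f'$ be built from $s'$ and independent labels. The likelihood ratio for one observation is $1+(2D-1)f$. Therefore $1+\chi^2$ is at most the mean of $\exp(n\mathbb E[ff'])$, where the inner expectation is over the covariates. We have
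$$n\mathbb E[ff']=\theta\sum_{i=1}^M\zeta_i,\qquad\theta:=\frac{na^2\,\mathbb E\big[[R_1]_1^2\big]}M.$$
Given $(s,s')$, the $\zeta_i$ are independent. For each $j$, with probability $\pi_0:=(q/(2d))^2$, both functions use level $j$ on cell $i$, and then $\zeta_i=s_js'_j$. Otherwise $\zeta_i=0$.

Since $q^2M\ge100d^2$ and $ny^2\le d^{3/2}$, we have $\theta\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives
$$1+\chi^2\le\mathbb E\exp\big(M\pi_0(\theta\langle s,s'\rangle+d\theta^2)\big)\le\exp\Big(\frac{d(M\pi_0\theta)^2}2+M\pi_0d\theta^2\Big).$$
The exponent is at most $\tau/32+\tau d^2/(4q^2M)\le\tau$. ∎

**Proof of Theorem 2(b).** First suppose that $\omega(\delta,d)\ge\rho_{n,d}$. In the model from Theorem 1, honesty gives $U\ge c\,\omega(\delta,d)$ with probability at least $0.95$, which proves the claim.

Otherwise, it suffices to find a model with $b=0$ under which $U\ge c\rho_{n,d}$ with probability at least $0.8$. Apply the construction with $\delta_n:=d^{1/4}/\sqrt n$ in place of $\delta$. Take $N=d$ if $U$ is outcome-free and $N=n$ otherwise. In both cases, $d\le N\le2^d$, $\delta_n\le n^{-1/4}\le N^{-1/4}$, and $ny^2\le d^{3/2}$.

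By honesty and Lemma 3, the event $\{U\ge c\rho_{n,d}\}$ has probability at least $0.95\times0.93>0.88$ under $\mathbb E_s\bar P_s$. Its probability under $Q_0^n$ is smaller by at most $0.02$. This follows from Lemma 5(ii) if $U$ is outcome-free, and from Lemmas 4 and 5(i) otherwise. Thus $Q_0$ is the required model. ∎

**Proof of Theorem 3.** Apply the construction with $N=n$ and any $s$. Let $\tilde P_s$ be the mixture $\bar P_s$ with the labels conditioned on the event in Lemma 3. Each of its components belongs to $\mathcal P_d^0$, has $|b|\le\delta$, and has $\mathrm{ATT}=0$. By Lemmas 3 and 4,
$$\mathrm{TV}(\tilde P_s,Q_s^n)\le0.07+0.01.$$
Let $A\ge c\,\omega(\delta,d)$ be the ATT under $Q_s$. Then
$$\tilde P_s\big(\widehat{\mathrm{ATT}}\ge A/2\big)+Q_s^n\big(\widehat{\mathrm{ATT}}<A/2\big)\ge0.92.$$
The estimator therefore errs by at least $A/2$ with probability at least $0.46$, either under $Q_s$ or under some component of $\tilde P_s$. ∎
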